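# Which Sparse Networks Have Spurious Valleys?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Sun and Zhang gave three sufficient conditions under which a linear network with a sparse first layer and a dense final layer has no spurious valleys. We give a necessary and sufficient condition on the mask, which can be tested in polynomial time. A mask that passes the test has no spurious valleys for almost all data, and for all data if valleys are defined by strict sublevel sets. A mask that fails has spurious valleys for an open set of data. The characterization applies whenever the outputs outnumber the hidden neurons or are at least as many as the inputs.

For non-linear networks with a dense final layer, we exclude spurious valleys under a single rank condition, for every continuous activation. For a sparse final layer, we show that no number of connections per output is enough to exclude them.

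## 1 Introduction

**Motivation.** A dense linear network has no spurious valleys, whatever its width and training data [2]. Pruning can destroy this property. Lin, Sun and Zhang [1] studied when it survives in one-hidden-layer networks with a sparse first layer. They distinguished *SD nets*, whose final layer is dense, from *SS nets*, whose final layer is also sparse.

Their Theorem 1 excludes spurious valleys in a linear SD net in three cases: every sparsity pattern is used by at least as many neurons as it has inputs, different patterns see orthogonal data, or the output is scalar. Simple architectures fall outside these cases. One example is a layer with one neuron per sliding window, trained on correlated inputs with several outputs. We ask exactly which masks keep the landscape of a dense network.

**Main contribution.** Our main result answers this question for linear SD nets with enough outputs. Table 1 compares our results with those of [1].

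| | Lin, Sun and Zhang [1] | This paper |
|---|---|---|
| Linear SD nets | Three sufficient conditions | A characterization of the good masks (Theorem 1), and a weakening of each of the three conditions (Theorem 2) |
| Non-linear SD nets | Enough neurons in each pattern, or a wide layer with a suitable analytic activation | One rank condition containing both cases (Theorem 3) |
| SS nets | A valley created by outputs with at most two connections | Valleys with arbitrarily many connections per output, for analytic activations (Theorem 4) |

*Table 1: Results on spurious valleys in sparse one-hidden-layer networks.*

- For linear SD nets, only a canonical part of the mask, its *core*, matters. There are exactly two obstructions: the core can fail a Hall-type inequality, or a set attaining equality can split into smaller such sets.
- For non-linear SD nets, the hidden layer can always be brought to its largest possible rank without changing the output. So a single weight matrix with a full-rank hidden layer excludes all spurious valleys.
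- For wide SS nets, pruning three final-layer weights per output can create a spurious valley. Hence the restriction to valleys with non-empty interior in [1, Theorem 5] cannot be removed.

### 1.1 Related Work

**Landscape of neural networks.** The analysis of dense linear networks goes back to Baldi and Hornik [3]. We use the later results of Venturi, Bandeira and Bruna [2] and of Zhu et al. [4]. The device of silencing a redundant neuron and then moving it freely is taken from [2, 1]. Transferring local minima through a locally open parametrization follows Nouiehed and Razaviyayn [5]. For wide non-linear networks, Nguyen, Mukkamala and Hein [6] exclude valleys defined by strict sublevel sets, and Li, Ding and Sun [7] exclude compact basins. Theorem 4 shows that valleys defined by non-strict sublevel sets behave differently.

**Sparse networks.** Besides [1], the closest work is that of Le, Riccietti and Gribonval [8] on matrix factorization with fixed supports. There both layers may be sparse, but the input matrix is the identity. They prove NP-hardness, give sufficient conditions for the absence of valleys, and exhibit valleys along which the factors diverge. Our second obstruction is of this kind. An early version of [1] contains an example of a spurious minimum with only the first layer sparse. We know of no earlier necessary and sufficient condition.

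**Combinatorial tools.** The core is one part of the Dulmage–Mendelsohn decomposition [9]. Condition (H1) below is the MDS condition of Dau, Song and Yuen [10]. Under it, a generic matrix is known to acquire the prescribed zeros after row operations; see [11]. The additional fact we need, and prove, is that the exceptional matrices have codimension at least two under a second condition (H2). The formula for the largest rank in Lemma 1 is Rado's [12].

### 1.2 Organization

Section 2 fixes the setting. Sections 3, 4 and 5 treat linear SD nets, non-linear SD nets and SS nets, and Section 6 concludes. The proofs for Sections 3 and 4 are in the appendices.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, $e_i$ for the unit vectors, and $A^+$ for the pseudoinverse. The submatrix of $A$ with column set $C$ is $A_C$, and $A_{I,C}$ also restricts the rows to $I$. The vectors supported on $I$ form the subspace $\mathbb R^I$.

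**Problem setup.** For data $X\in\mathbb R^{d_x\times n}$ and $Y\in\mathbb R^{d_y\times n}$, the loss is
$$L(U,W)=\tfrac12\|U\sigma(WX)-Y\|_F^2,\qquad U=[u_1,\dots,u_p]\in\mathbb R^{d_y\times p},\quad W\in\mathbb R^{p\times d_x}.$$
The activation $\sigma$ is continuous, and the net is *linear* if $\sigma(z)=z$. The *mask* is a list of sets $S_1,\dots,S_p\subseteq[d_x]$, and row $j$ of $W$ must be supported on $S_j$. In an SD net $U$ is unrestricted. In an SS net some of its entries are fixed at zero.

As in [1], all nets are *effective*: every node lies on a path from an input to an output. For a set $C$ of inputs, $N(C)=\{j:S_j\cap C\ne\emptyset\}$ is the set of hidden neurons that it feeds.

**Definition 1 (Spurious valley).** A *spurious valley* is a connected component $\mathcal T$ of a set $\{L\le\alpha\}$ with $\inf_{\mathcal T}L>\inf L$. An *open spurious valley* is such a component of a set $\{L<\alpha\}$.

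The first notion is used in [1] and the second in [6]. Every open spurious valley contains a spurious valley, namely the component of $\{L\le L(\theta)\}$ through any of its points $\theta$.

We rely on two known results.

**Fact 1.** The loss of a dense linear net has no spurious valleys, for any dimensions and data [2, Theorem 11]. If $X$ has full row rank, all its local minima are global [4, Theorem 3].

**Fact 2 (Frobenius; see [13, Chapter 9]).** Let the entries of a non-zero square matrix be zeros and distinct indeterminates. Suppose that every non-empty proper set $C$ of columns has non-zero entries in more than $|C|$ rows. Then the determinant is irreducible over $\mathbb C$.

We also use Hall's theorem and basic semialgebraic geometry [14]. A semialgebraic set has finitely many components, and it has an interior point if it has positive measure. Semialgebraic choice functions exist and are $C^1$ on a dense open set.

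## 3 Sparse-dense Linear Networks

Let
$$\delta=\max_{C\subseteq[d_x]}\big(|C|-|N(C)|\big)\ge0.$$
The function being maximized is supermodular, so it has a smallest maximizer $K$.

**Definition 2 (Core).** The *core* of the mask is its restriction to the inputs $K$ and the neurons $J=N(K)$. Its *width* is $r=|J|$, so $|K|=r+\delta$. For $I\subseteq J$ put $S(I)=K\cap\bigcup_{j\in I}S_j$. A non-empty set $I\subseteq J$ is *tight* if $|S(I)|=|I|+\delta$.

The core is the bottleneck of the net. It is empty exactly when the inputs can be matched to distinct neurons. Our two conditions are as follows.

- **(H1)** Every non-empty $I\subseteq J$ satisfies $|S(I)|\ge|I|+\delta$.
- **(H2)** No tight set is a disjoint union of two or more tight sets.

**Theorem 1.** *For a linear SD net with $d_y>r$ and $n\ge d_x$, the following are equivalent.*

1. *The mask satisfies (H1) and (H2).*
2. *For all $X$ and $Y$, there is no open spurious valley.*
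3. *For every $X$ of full row rank and almost every $Y$, there is no spurious valley.*

*If 1) fails, there is an open spurious valley for all $(X,Y)$ in a non-empty open set. The implication from 1) to 2) holds for all $d_y$ and $n$.*

Since $r\le\min(p,d_x-1)$, the theorem classifies all masks when $d_y>p$ or $d_y\ge d_x$. The conditions can be checked in polynomial time (Remark 2). Here are three examples, with $d_y$ and $n$ as in the theorem.

- *Non-overlapping filters.* The core consists of the filters that have fewer neurons than inputs. The mask is good exactly when there is at most one such filter.
- *Sliding windows.* Let $S_j=\{j,\dots,j+k-1\}$ with $p,k\ge2$. Then (H1) holds, but $[p]$ and all singletons are tight. So spurious valleys occur.
- *Triangular masks.* Let $S_j=\{j,\dots,d_x\}$ with $p<d_x$. Then (H1) holds and the tight sets form a chain. So the mask is good.

The proof is in Appendix A. Condition (H1) says that the core can express almost every matrix of rank $r$. Condition (H2) ensures that the matrices it misses have codimension at least two. Paths of the dense net can then be steered around them and copied by the sparse net. If (H2) fails, the missing matrices contain a wall that cuts sublevel sets in two. If (H1) fails, the mask imposes a second rank constraint, which we use to build a barrier.

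**Remark 1.** In Theorem 1, "$d_y>r$" cannot be replaced by "$d_y\ge r$", and "almost every" cannot be replaced by "every". Appendix A.5 gives both counterexamples.

### 3.1 Extensions

Under stronger hypotheses there are no exceptional targets.

**Theorem 2.** *For any $d_y$ and $n$, a linear SD net has no spurious valleys if one of the following holds.*

1. *The core is fully connected or empty, that is, $K\subseteq S_j$ for all $j\in J$.*
2. *Every input feeds at least $d_y$ neurons.*
3. *The neurons split into groups, each forming a net of type 1) or 2), and rows of $X$ read by different groups are orthogonal.*

Each case contains one case of [1, Theorem 1]. If every pattern has at least as many neurons as inputs, the core is empty. A scalar output falls under 2). Orthogonal patterns fall under 3), with dense groups.

The gain can be large. For the $d_x$ cyclic windows of length $k<d_x$, the first condition of [1] asks for $k$ neurons per window. Theorem 2 needs only one.

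## 4 Sparse-dense Non-linear Networks

Let $V_j\subseteq\mathbb R^n$ be the span of the vectors $\sigma(w^\top X)$ with $w$ supported on $S_j$. For $B\subseteq[p]$ put $V_B=\sum_{j\in B}V_j$.

**Theorem 3.** *Let $\sigma$ be continuous and let $X$ be arbitrary. Suppose that*
$$\dim V_B+p-|B|\ge\dim V_{[p]}\quad\text{for all }B\subseteq[p].\tag{1}$$
*Then, for every $Y$, the SD net has a non-increasing path from every point to a global minimum, and so has no spurious valleys. Condition (1) holds if and only if $\operatorname{rank}\sigma(WX)=\dim V_{[p]}$ for at least one $W$ respecting the mask.*

The proof is in Appendix B. The hypotheses of [1, Theorems 3 and 4] each provide such a $W$, so both of their conclusions on valleys follow. Theorem 3 needs neither repeated patterns nor smoothness. For example, it covers ReLU nets in which $n$ neurons each keep a bias and an input that separates the samples, since those neurons have $V_j=\mathbb R^n$.

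## 5 Sparse-sparse Networks

By [1, Theorem 5], $n$ connections per output exclude spurious valleys with non-empty interior. We show that the remaining valleys do occur.

**Assumption 1.** The activation is real analytic, and for each input $k$ the curve $w\mapsto\sigma(wX_{k,\cdot})$, $w\in\mathbb R$, spans $\mathbb R^n$.

This follows from Assumptions 1 and 2 of [1] by the Vandermonde argument given there. It holds for the sigmoid and for tanh when each row of $X$ has non-zero entries with distinct absolute values.

**Theorem 4.** *Suppose Assumption 1 holds. Let $c\ge\max(d_x,2)$ and $q$ be integers with $3c+1\le n\le(c-1)q+1$. Then there are an SS net with $p=d_y=cq$ and a target $Y$ such that:*

- *each output is connected to all but $q-1$ hidden neurons;*
- *the minimum loss is zero;*
- *there is a spurious valley.*

For fixed $n$ and $c$, letting $q$ grow gives arbitrarily many connections per output. For all large $n$ we may instead take $q=4$, which prunes three weights per output.

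**Proof.** Divide the hidden neurons into $c$ groups of size $q$, and let $i(j)$ be the group of neuron $j$. All neurons of group $i$ read one input $k_i$, and every input is used. Neuron $j$ thus has one weight $w_j$ and computes $h_{i(j)}(w_j)$, where $h_i(w)=\sigma(wX_{k_i,\cdot})$.

We choose $a_1,\dots,a_c$ successively so that the $2c$ vectors $h_i(a_i),h_i'(a_i)$ are independent. Modulo the vectors already chosen, $h_i$ spans a space of dimension at least two. If $h_i$ and $h_i'$ were everywhere dependent in this quotient, then $h_i$ would stay on one line through the origin on an interval. By analyticity it would do so everywhere, a contradiction. So $a_i$ exists.

Since $n>3c$, there is a vector $\rho\neq0$ orthogonal to all $h_i(a_i)$, $h_i'(a_i)$ and $h_i''(a_i)$. Connect output $j$ to neuron $j$ and to all neurons outside group $i(j)$. Give it the target $h_{i(j)}(a_{i(j)})+\rho$.

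Each output sees at least $n$ neurons. By Assumption 1, the determinant of the features of any $n$ neurons is a non-zero analytic function of the weights. Some choice of weights makes all these determinants non-zero, so the minimum loss is zero.

Write output $j$ as $h_{i(j)}(a_{i(j)})+z_j$, and put $\varepsilon=\max_j|w_j-a_{i(j)}|$. Then
$$2L=p\|\rho\|^2+\sum_j\big(\|z_j\|^2-2\langle\rho,z_j\rangle\big).\tag{2}$$
Let $\mathcal T$ be the set where $\varepsilon=0$ and all $z_j=0$. It is a non-empty affine subspace, and independence gives $U_{jj}=1$ on it.

Work in a small neighborhood of a point of $\mathcal T$. By Taylor expansion, $\langle\rho,z_j\rangle=O(\varepsilon^3)$ for all $j$. Apply to $z_j$ a linear functional that equals $1$ on $h'_{i(j)}(a_{i(j)})$ and vanishes on the other $2c-1$ independent vectors. The result is $U_{jj}(w_j-a_{i(j)})+O(\varepsilon^2)$. Hence $\sum_j\|z_j\|^2\ge\kappa\varepsilon^2$ on the neighborhood, for some $\kappa>0$.

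By (2), $2L>p\|\rho\|^2$ whenever $\varepsilon>0$ is small. The same holds when $\varepsilon=0$ and some $z_j\ne0$. So $\mathcal T$ is open and closed in $\{2L\le p\|\rho\|^2\}$, and it is a spurious valley. ∎

## 6 Conclusion

When $d_y>r$, two combinatorial conditions decide whether a linear SD net has spurious valleys for a non-negligible set of data. Two classification problems remain open: the case $d_y\le r$, and the masks that have no exceptional targets at all. For these we have proved only sufficient conditions. For non-linear nets, Theorems 3 and 4 show that a dense final layer and an almost dense one can behave differently.

## Appendix A. Missing Proofs for Section 3

### A.1 Reduction to the Core

**Lemma 1.** *In an SD net with continuous activation, every point is joined, by a path of constant output, to a point with*
$$\operatorname{rank}\sigma(WX)=\min_{B\subseteq[p]}\big(\dim V_B+p-|B|\big).$$
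*This is the largest rank that the mask allows.*

**Proof.** The right side clearly bounds every rank from above. Let $h_1,\dots,h_p$ be the rows of $\sigma(WX)$. Call $j$ *redundant* if $h_j=\sum_{i\ne j}c_ih_i$ for some $c_i$. In that case, replacing $u_j$ by $(1-t)u_j$ and each other $u_i$ by $u_i+tc_iu_j$ preserves the output. At $t=1$, row $j$ of $W$ can be moved to any value allowed by the mask. Call this operation a *move*. A move never lowers the rank.

Among the matrices reachable by moves, choose $W'$ with the largest hidden rank. All further moves preserve the rank. Let $B$ be the set of neurons that are redundant at some matrix reachable from $W'$.

In any further move at $j$, both the old and the new $h_j$ are redundant. Every neuron that occurs in a linear dependency is redundant, so both vectors lie in $\operatorname{span}\{h_i:i\in B\setminus\{j\}\}$. Hence $Q=\operatorname{span}\{h_i:i\in B\}$ never changes. Each $j\in B$ can be given arbitrary weights at some stage, so $Q=V_B$. Neurons outside $B$ occur in no dependency. Therefore the rank at $W'$ is $\dim V_B+p-|B|$. ∎

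For the rest of this appendix the net is linear. The core has two basic properties.

**(F1)** Every non-empty $I\subseteq J$ has $|S(I)|>|I|$. Indeed, $C=K\setminus S(I)$ is a proper subset of $K$ with $N(C)\subseteq J\setminus I$. So $|K|-|S(I)|-(r-|I|)<\delta$.

**(F2)** The inputs outside $K$ can be matched to distinct neurons outside $J$. Indeed, for $C$ disjoint from $K$, the bound $|K\cup C|-|N(K\cup C)|\le\delta$ gives $|N(C)\setminus J|\ge|C|$.

List the core first and write
$$W=\begin{pmatrix}W_{11}&W_{12}\\0&W_{22}\end{pmatrix},\qquad U=(U_1\ \ U_2),\qquad X=\begin{pmatrix}X_1\\X_2\end{pmatrix}.$$
Put $\Pi=\mathrm{Id}-X_2^+X_2$. The *core loss* is
$$L_K(U_1,W_{11})=\tfrac12\|U_1W_{11}X_1\Pi-Y\Pi\|_F^2.$$

**Lemma 2.** *If $L$ has a spurious valley, then $L_K$ has one containing a point with $\operatorname{rank}W_{11}=r$. The same holds for open spurious valleys. If the core is empty, $L$ has neither.*

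**Proof.** By (F1) and (F2), the mask has a matching of size $r+d_x-|K|$. Apply Lemma 1 with the identity as input matrix. It moves any point of the valley, with $UW$ fixed, to a point where $W$ has at least this rank. Then $W_{11}$ has rank $r$ and $W_{22}$ has full column rank.

We always have $L\ge L_K$. Equality holds for
$$U_2=\big((Y-U_1W_{11}X_1)X_2^+-U_1W_{12}\big)W_{22}^+.\tag{3}$$
By convexity, moving $U_2$ linearly to this value does not increase $L$. Now freeze $W_{12}$ and $W_{22}$. Formula (3) extends every $(U_1,W_{11})$ continuously to a point with $L=L_K$. Thus $\inf L=\inf L_K$, and the sublevel component of $L_K$ through the current point maps into the given valley. That component is therefore spurious. For an empty core this is impossible, because $L_K$ is constant. ∎

### A.2 Proof of Theorem 1: Sufficiency

By Lemma 2 it suffices to treat a non-empty core. We index rows by $J$ and columns by $K$, and write $U,W,L$ for $U_1,W_{11},L_K$. Let $\mathcal W$ be the space of matrices that respect the core mask.

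Put $Z(I)=K\setminus S(I)$ and $Z_j=Z(\{j\})$. Then (H1) reads $|Z(I)|\le r-|I|$, with equality exactly for tight $I$. It has three consequences.

**(P1)** If $C\subseteq K$ and $N(C)\ne J$, then $|N(C)|\ge|C|$. In case of equality, $J\setminus N(C)$ is tight. Both claims follow from $C\subseteq Z(J\setminus N(C))$.

**(P2)** Call $W\in\mathcal W$ *generic* if its free entries are algebraically independent over $\mathbb Q$. By (P1) and Hall's theorem, any $r$ columns of a generic $W$ are independent.

**(P3)** The set $J$ is tight. If two tight sets intersect, their union and intersection are tight, because $|S(I)|-|I|$ is submodular.

The next lemma is an uncrossing argument.

**Lemma 3.** *Under (H1) and (H2), there is $\omega\in\mathbb R^J$ such that $\omega(I):=\sum_{j\in I}\omega_j=1$ for every tight $I$.*

**Proof.** Let $I_j$ be the smallest tight set containing $j$. Process the distinct sets $I_j$ in order of size. The element $j$ lies in no earlier set, since $j\in I_l$ implies $I_j\subseteq I_l$. So the equations $\omega(I_j)=1$ are triangular and have a solution.

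We show $\omega(I)=1$ for all tight $I$ by induction on $|I|$. If $I$ is not one of the sets $I_j$, it is the union of its proper subsets $I_j$, $j\in I$. Their intersection graph is connected, since otherwise the unions over its components would violate (H2).

Add these sets one at a time, each meeting the union so far, and stop when the union first equals $I$. This writes $I=I'\cup I''$ with $I',I''$ smaller tight sets that intersect. Hence $\omega(I)=\omega(I')+\omega(I'')-\omega(I'\cap I'')=1$. ∎

**Remark 2.** The core is found by a maximum matching [9]. Minimizing $|S(I)|-|I|$ over the sets containing given neurons $i,j$ is a minimum cut problem. This tests (H1) and yields the smallest tight set $I_{ij}$ containing both neurons.

Solve the triangular system above for $\omega$. Then (H2) holds exactly when $\omega(I_{ij})=1$ for all $i,j$. Necessity was just proved. Conversely, a tight set $I\ni i$ is the union of the intersecting sets $I_{ij}$, $j\in I$. The same induction gives $\omega(I)=1$ for every tight $I$, which rules out a splitting.

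For an arbitrary $r\times|K|$ matrix $A$, define
$$E_I(A)=\{g:g^\top A_{Z(I)}=0\},\qquad\mathcal G(A)=\{G\text{ invertible}:GA\in\mathcal W\}.$$
Thus $\mathcal G(A)$ consists of the invertible matrices whose $j$-th row lies in $E_{\{j\}}(A)$ for each $j$. Call $A$ *regular* if $\mathcal G(A)\ne\emptyset$ and every $A_{Z_j}$ has independent columns.

We use the same definition over $\mathbb C$. The two notions agree for real $A$, because a polynomial that vanishes on a real vector space vanishes on its complexification.

**Lemma 4.** *Assume (H1).*

*(a) The regular matrices form a non-empty Zariski open set. If $A$ is regular, every $G\in\mathcal G(A)$ extends to a continuous choice $G(A')\in\mathcal G(A')$ for $A'$ near $A$.*

*(b) For real $G,G'\in\mathcal G(A)$, there is a diagonal sign matrix $\Sigma$ such that $G$ and $\Sigma G'$ are joined by a path in $\mathcal G(A)$.*

**Proof.** (a) A generic $W$ is regular by (P2). Let $A$ be regular. Inverting a non-singular maximal square submatrix gives a left inverse $B_j(A')$ of $A'_{Z_j}$ that is rational in $A'$ and defined at $A$. Replace each row $g_j^\top$ of $G$ by
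$$g_j^\top-g_j^\top A'_{Z_j}B_j(A').$$
This row annihilates $A'_{Z_j}$ and equals $g_j^\top$ at $A'=A$. The resulting matrix is defined and invertible on a Zariski neighborhood of $A$.

(b) Let $G^{(i)}$ take its first $i$ rows from $G'$ and the others from $G$. As a polynomial in $G'$, its determinant is non-zero at $G'=G$. After a small move of $G'$ inside $\mathcal G(A)$, all $G^{(i)}$ are therefore invertible. Change the signs of the rows of $G'$ in order, so that all $\det G^{(i)}$ have the same sign. The determinant is affine on the segment from $G^{(i-1)}$ to $G^{(i)}$, so each segment stays in $\mathcal G(A)$. ∎

The following lemma is the central step.

**Lemma 5.** *Under (H1) and (H2), the irregular matrices form an algebraic set of codimension at least two.*

**Proof.** Work over $\mathbb C$. Suppose the irregular set has a component $\{F=0\}$ with $F$ irreducible. The connected group $GL_r(\mathbb C)$ preserves the irregular set, and hence each of its components. So $F(GA)=\det(G)^eF(A)$ for some $e\ge1$. In particular, $F$ is homogeneous of degree $e$ in each row.

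For a non-zero polynomial that is homogeneous of degree $m_j$ in row $j$, call $\sum_j\omega_jm_j$ its *weight*. The restriction $F|_{\mathcal W}$ is non-zero by (P2), and its weight is $e\,\omega(J)=e$. Weights add under multiplication. We obtain a contradiction by showing that each irreducible factor $f$ of $F|_{\mathcal W}$ has weight zero.

For $W\in\mathcal W$ we have $\mathrm{Id}\in\mathcal G(W)$. So $W$ is irregular only if some $W_{Z_j}$ has dependent columns. As $\{f=0\}$ is irreducible, one index $j$ works on all of it. Thus $f$ divides every maximal minor of $W_{Z_j}$.

By (P1), all $C\subseteq Z_j$ satisfy $|N(C)|\ge|C|$. Call $C\subseteq Z_j$ *critical* if equality holds. By submodularity there is a largest critical set $D$.

A neuron $i\notin N(D)$ is adjacent to no critical set, so Hall's condition for $Z_j$ survives its deletion. Some non-zero maximal minor therefore avoids row $i$, and so $f$ does not involve row $i$. Every non-zero maximal minor is $\pm\det W_{N(D),D}$ times a minor in rows outside $N(D)$. Hence $f$ divides $\det W_{N(D),D}$.

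Take a maximal chain of critical sets $\emptyset=D_0\subset\dots\subset D_l=D$. It makes $W_{N(D),D}$ block triangular. By maximality, each diagonal block satisfies the hypothesis of Fact 2. So $f$ is a constant multiple of the determinant of one block.

The rows of that block are $I'\setminus I$, where $I=J\setminus N(D_i)$ and $I'=J\setminus N(D_{i-1})$ for some $i$. Both sets contain $j$ and are tight by (P1). The weight of $f$ is therefore $\omega(I')-\omega(I)=0$. ∎

**Proof that 1) implies 2).** Let $\mathcal T$ be a component of $\{L<\alpha\}$. It is open, so it contains a point $(U,W)$ with $W$ regular. Let $\bar L(V,A)$ be the loss of the dense net of width $r$ on the same data. Let $\bar{\mathcal T}$ be the component of $\{\bar L<\alpha\}$ through $(U,W)$. By Fact 1,
$$\inf_{\bar{\mathcal T}}\bar L=\inf\bar L\le\inf L.$$

Let $\mathcal O\subseteq\bar{\mathcal T}$ consist of the pairs with $A$ regular. By Lemma 5 we have removed an algebraic set of codimension at least two, so $\mathcal O$ is connected and dense in $\bar{\mathcal T}$. Call $(V,A)\in\mathcal O$ *reached* if $(VG^{-1},GA)\in\mathcal T$ for some $G\in\mathcal G(A)$. This sparse point has loss $\bar L(V,A)$.

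Consider a ball in $\mathcal O$ that carries a continuous choice $G(\cdot)$ from Lemma 4(a). Suppose one of its points $(V,A)$ is reached. By Lemma 4(b), it is reached using $\Sigma G(A)$ for some $\Sigma$, since the loss is constant along a path in $\mathcal G(A)$. The choice $\Sigma G(\cdot)$ sends the ball to a connected subset of $\{L<\alpha\}$ that meets $\mathcal T$. So the whole ball is reached.

Being reached is thus locally constant on $\mathcal O$. Since $(U,W)$ is reached, all of $\mathcal O$ is. Hence $\inf_{\mathcal T}L=\inf\bar L=\inf L$. No assumption on $d_y$ or $n$ was used. ∎

For statement 3), let $X$ have full row rank. Then so does $\tilde X=X_1\Pi$. Up to an additive constant, the core loss is
$$L_T(U,W)=\tfrac12\|(UW-T)\tilde X\|_F^2,\qquad T=Y\tilde X^+.$$
The map $Y\mapsto T$ is linear and onto, so it suffices to treat almost every $T$.

**Lemma 6.** *Assume (H1) and $d_y>r$. For almost every $T$, every local minimum $(U,W)$ of $L_T$ with $\operatorname{rank}W=r$ has $W$ regular.*

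**Proof.** The set of exceptional $T$ is semialgebraic. Suppose it has positive measure. On some open set we can then choose $C^1$ maps $\theta(T)=(U(T),W(T))$ and $\epsilon(T)>0$ with two properties: $W(T)$ is irregular of rank $r$, and $\theta(T)$ minimizes $L_T$ on the ball of radius $\epsilon(T)$ around it.

Put $B(T)=U(T)W(T)$. Shrink the open set so that:

- $\|\theta(T)-\theta(T')\|<\epsilon(T')$ for all $T,T'$ in it;
- the differential $dB$ has constant rank $s$;
- every column submatrix of $B(T)$ has constant rank.

Fix $T$, and write $U,W,B$ for the values at $T$. Let
$$\mathcal D=\{\dot UW+U\dot W:\dot U\in\mathbb R^{d_y\times r},\ \dot W\in\mathcal W\}.$$
This space contains the image of $dB$.

The targets $T'$ with $B(T')=B$ form a manifold of codimension $s$. For each of them, $L_{T'}(\theta(T))=L_{T'}(\theta(T'))$, so $\theta(T)$ is a local minimum of $L_{T'}$. Hence $T'-B$ is orthogonal to $\mathcal D$ in the inner product defined by $\tilde X$. This gives $\dim\mathcal D\le s$, so $\mathcal D$ equals the image of $dB$.

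Every $\dot B\in\mathcal D$ is therefore the velocity of a curve along which all column submatrices have constant rank. Kernel vectors extend differentiably along such a curve. Differentiating gives
$$B\lambda=0,\quad\operatorname{supp}\lambda\subseteq C\quad\Longrightarrow\quad\dot B\lambda\in\operatorname{range}B_C.\tag{4}$$

First take $C=K$ and $\dot B=\dot UW$. Since $\operatorname{rank}B<d_y$ and $\dot U$ is arbitrary, (4) shows that $B\lambda=0$ forces $W\lambda=0$. So $B$ has rank $r$, and $U$ has independent columns.

Since $W$ is irregular, $W\lambda=0$ for some $\lambda\ne0$ whose support $C$ lies in some $Z_j$. In (4), take $\dot B=U\dot W$ with $\dot W$ having a single non-zero entry. This gives $u_i\in\operatorname{range}B_C$ for every $i\in N(C)$. Thus $|N(C)|\le\operatorname{rank}B_C<|C|$. As $j\notin N(C)$, this contradicts (P1). ∎

**Proof that 1) implies 3).** Take $T$ as in Lemma 6 and suppose there is a spurious valley. By Lemma 2, the core loss has a spurious valley $\mathcal T$, at some level $\alpha$, containing a point $(U,W)$ with $\operatorname{rank}W=r$.

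The loss equals $\alpha$ throughout $\mathcal T$. Otherwise $\mathcal T$ would contain an open spurious valley, which we have excluded. Also, $\mathcal T$ is relatively open in $\{L\le\alpha\}$, because that set has finitely many components. So $(U,W)$ is a local minimum, and $W$ is regular by Lemma 6.

Apply Lemma 4(a) with $G=\mathrm{Id}$. Each dense pair near $(U,W)$ has the same product as a sparse pair near $(U,W)$. Hence $(U,W)$ is a local minimum of $\bar L$. By Fact 1 it is global, so $\mathcal T$ is not spurious. ∎

### A.3 Proof of Theorem 1: Necessity

We construct one dataset with an open spurious valley for each way that 1) can fail, and then perturb it.

**Case 1: (H1) fails.** Some non-empty $I\subseteq J$ has $|Z(I)|>r-|I|\ge|N(Z(I))|$. Choose a minimal $C\subseteq Z(I)$ with $|N(C)|<|C|$.

The set $J'=J\setminus N(C)$ contains $I$, so $|S(J')|>|J'|$ by (F1). Choose a minimal $C'\subseteq S(J')$ with $|N(C')\cap J'|<|C'|$. The sets $C$ and $C'$ are disjoint, and each has at least two elements.

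By minimality and Hall's theorem, deleting any one input from $C$ leaves a perfect matching onto $N(C)$. The same holds for $C'$ and $N(C')\cap J'$. Put $q=|N(C\cup C')|\le r$, so that $|C\cup C'|=q+2$.

*The data.* All samples after the first $q+2$ are zero, so we work in $\mathbb R^{q+2}$. Choose the rows of $X$ as follows:

- two rows in $C$ are $e_3$ and $e_4$;
- two rows in $C'$ are $e_2$ and $e_1+e_4$;
- the other rows in $C\cup C'$ are $e_5,\dots,e_{q+2}$;
- all remaining rows are zero.

Since $d_y\ge q+1$, we can choose $Y$ with
$$Y^\top Y=M=\operatorname{diag}(0,1,3+\eta,4,\Lambda,\dots,\Lambda).$$
The constants $\eta\in(0,\frac12)$ and $\Lambda\ge4$ are fixed below.

*Reduction to planes.* For a two-dimensional subspace $P$, let $g(P)$ be the trace of the quadratic form $M$ restricted to $P$. Let $\mathcal P$ be the compact set of planes that contain a unit vector orthogonal to all rows of $X$ in $C'$.

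The matrix $WX$ has at most $q$ non-zero rows. If its rank is less than $q$, then $2L\ge0+1+3=4$. So on $\{2L<4\}$, the kernel $P=\ker WX$ is a plane that depends continuously on $W$. There $2L\ge g(P)$, with equality for the best $U$.

Moreover $P\in\mathcal P$. Indeed, $W\lambda=0$ for some $\lambda\neq0$ supported on $C$. The solution $\nu$ of $X\nu=\lambda$ lies in $P$ and is orthogonal to the rows in $C'$.

The matchings above give weights whose kernels are
$$P_1=\operatorname{span}(e_1,e_3),\qquad P_2=\operatorname{span}(e_2,e_1-e_4).$$
For $P_1$, leave the rows $e_3$ and $e_1+e_4$ unmatched. For $P_2$, leave $e_4$ and $e_2$ unmatched. We have $g(P_1)=3+\eta$ and $g(P_2)=3$.

*The barrier.* Let $\mathcal P_0$ consist of the planes of $\mathcal P$ inside $\operatorname{span}(e_1,\dots,e_4)$, and let $g_0$ denote $g$ with $\eta=0$. We claim that $g_0\ge3$ on $\mathcal P_0$, with equality only at $P_1$ and $P_2$.

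A plane $P\in\mathcal P_0$ has an orthonormal basis
$$\nu=\cos\varphi\;e_3+\sin\varphi\;\frac{e_1-e_4}{\sqrt2},\qquad\cos\psi\;e_2+\sin\psi\;\nu',$$
where $\nu'$ is a unit vector in $\operatorname{span}(e_1,e_3,e_4)$ orthogonal to $\nu$. Therefore
$$g_0(P)=\cos^2\psi\,(3+\cos^2\varphi)+\sin^2\psi\;g_0\big(\operatorname{span}(\nu,\nu')\big).$$
The factor $3+\cos^2\varphi$ equals $3$ only if $\nu$ is parallel to $e_1-e_4$. The last factor is at least $0+3$. It equals $3$ only if $\operatorname{span}(\nu,\nu')=P_1$, which forces $\nu=\pm e_3$. These two equalities exclude each other, and the claim follows.

Choose a closed neighborhood $\mathcal N$ of $P_1$ in the Grassmannian with $P_2\notin\mathcal N$. By compactness, a small $\eta>0$ gives
$$g>3+2\eta\ \text{ on }\partial\mathcal N\cap\mathcal P_0,\qquad g>3\ \text{ on }\mathcal N\cap\mathcal P_0.$$
For large $\Lambda$, the same inequalities hold with $\mathcal P$ in place of $\mathcal P_0$. This is because the planes violating them form compact sets that decrease to the empty set as $\Lambda\to\infty$.

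Consider the component of $\{2L<3+2\eta\}$ through a point with kernel $P_1$ and the best $U$. On this component the kernel cannot cross $\partial\mathcal N$. So there $2L\ge\min_{\mathcal N\cap\mathcal P}g>3$. Since $P_2$ gives $2L=3$, the component is an open spurious valley.

**Case 2: (H1) holds and (H2) fails.** Choose a tight set $I=I_1\sqcup\dots\sqcup I_q$ with tight parts and with $q\ge2$ as small as possible. Fix a generic $W\in\mathcal W$. For every tight $I'$, the square matrix $W_{J\setminus I',Z(I')}$ is invertible by (P2). Hence $E_{I'}(W)=\mathbb R^{I'}$.

Since $|Z(I_1)|>|Z(I)|$, we can pick $k\in Z(I_1)\setminus Z(I)$. For each $i$ with $k\in Z(I_i)$, let $\xi_i$ be the unique vector that vanishes on $I_i$ and satisfies
$$\xi_i^\top W_{\{k\}}=1,\qquad\xi_i^\top W_{Z(I_i)\setminus\{k\}}=0.$$
As $Z(I)\subseteq Z(I_i)\setminus\{k\}$, the support $R_i$ of $\xi_i$ lies in $I\setminus I_i$.

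*For $i\ge2$, the set $R_i$ meets $I_1$.* By uniqueness of $\xi_i$, the rows $R_i$ of $W_{Z(I_i)\setminus\{k\}}$ are minimally dependent. By genericity and Hall's theorem, they have non-zero entries in fewer than $|R_i|$ of these columns. Thus $|S(I_i\cup R_i)|\le|S(I_i)|+|R_i|$, and $I_i\cup R_i$ is tight.

By (P3), the union of the parts that $I_i\cup R_i$ meets is tight. It has at least two parts, so minimality of $q$ forces it to have all of them. This proves the assertion.

*The wall.* We can now choose a unit vector $b\in\mathbb R^{I_1}$ with $\xi_i^\top b\ne0$ for all $i\ge2$ for which $\xi_i$ is defined. Let $A_t$ be $W$ with column $k$ replaced by $b+tW_{\{k\}}$.

The matrix $A_0$ has rank $r$, by (P2) and $|K|>r$. Its columns in each $Z(I_i)$ are independent:

- if $k\notin Z(I_i)$, these columns are unchanged;
- if $i=1$, only the new column is non-zero on $I_1$;
- otherwise, $\xi_i$ annihilates all of them except the new one.

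These properties persist on a ball $\mathcal B$ of some radius $\tau$ around $A_0$. On $\mathcal B$, the spaces $E_{I_i}(A)\subseteq E_I(A)$ have dimensions $|I_i|$ and $|I|$, and they have continuous bases. In these bases, let $\Delta(A)$ be the determinant of the summation map
$$E_{I_1}(A)\oplus\dots\oplus E_{I_q}(A)\longrightarrow E_I(A).$$

Let $\mathcal M=\{VW':V\in\mathbb R^{r\times r},\ W'\in\mathcal W\}$. If $A=VW'$ lies in $\mathcal B$, then $V$ is invertible. The rows of $V^{-1}$ indexed by $I_i$ then form a basis of $E_{I_i}(A)$, and all rows together are independent. So $\Delta\ne0$ on $\mathcal M\cap\mathcal B$.

For small $t$ we have $E_I(A_t)=\mathbb R^I$, and $E_{I_i}(A_t)=\mathbb R^{I_i}$ for $i\ge2$. Direct substitution and a dimension count give
$$E_{I_1}(A_t)=(\mathbb R^{I_1}\cap b^\perp)\oplus\mathbb R\,(tb-\xi_1).$$
Since $\xi_1\in\mathbb R^{I\setminus I_1}$, we get $\Delta(A_t)=t\,\gamma(t)$ with $\gamma$ continuous and non-zero. So $\Delta$ changes sign at $A_0$.

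*The data.* By Lemma 4(a), $\mathcal M$ is dense. Choose $A_+,A_-\in\mathcal M$ at distance less than $\tau/4$ from $A_0$, with $\Delta(A_+)>0>\Delta(A_-)$. Let the rows of $X$ in $K$ be $e_1,\dots,e_{|K|}$, and let its other rows be zero. Let $Y$ be $A_+$ padded with zeros. Then $\inf L=0$.

On $\{2L<\tau^2/4\}$, the upper left $r\times|K|$ block of the output lies in $\mathcal M\cap\mathcal B$. So $\Delta$ has constant sign on each component. On a component where the output takes the value $A_-$, padded with zeros, the block stays outside a neighborhood of $A_+$. That component is an open spurious valley.

**Perturbing the data.** Let $\mathcal T$ be the valley from either case. Choose $\theta_0\in\mathcal T$ and $\theta_1$ with
$$L(\theta_0)<\inf_{\partial\mathcal T}L,\qquad L(\theta_1)<\inf_{\mathcal T}L.\tag{5}$$
Any continuous loss satisfying (5) has an open spurious valley inside $\mathcal T$.

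In both cases the non-zero rows of $X$ form a basis of some $\operatorname{span}(e_1,\dots,e_l)$, and this space contains the rows of $Y$. Replace the zero rows of $X$ by $\epsilon e_{l+1},\dots,\epsilon e_{d_x}$, which is possible since $n\ge d_x$. This adds to $L$ a non-negative term that tends to zero pointwise with $\epsilon$. So (5) survives for small $\epsilon$, and $X$ now has full row rank.

It follows that $\|UW\|_F\le\|X^+\|(\sqrt{2L}+\|Y\|_F)$. Hence, for any $\zeta>0$, all data close enough to $(X,Y)$ have a loss $L'$ with
$$|\sqrt{L'}-\sqrt L|\le\zeta(1+\sqrt L)$$
at every parameter. So (5) holds on an open set of data. This contradicts both 2) and 3), and completes the proof of Theorem 1. ∎

### A.4 Proof of Theorem 2

1) The core is empty, or its loss is that of a dense net. Apply Lemma 2 and Fact 1.

2) Start at $(U,W)$. For each input $k$, choose $B_k\subseteq N(\{k\})$ of size $d_y$ such that $U_{B_k}$ and $U_{N(\{k\})}$ have the same range. Column $k$ of $UW$ is then $U_{B_k}v_k$ for some $v_k$.

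Choose $G\in\mathbb R^{d_y\times p}$ so that each $G_{B_k}$ induces an isomorphism from $\ker U_{B_k}$ to $\mathbb R^{d_y}/\operatorname{range}U_{B_k}$. A generic $G$ does this. In suitable bases $U_{B_k}=\operatorname{diag}(\mathrm{Id},0)$, and
$$(U+tG)_{B_k}=\begin{pmatrix}\mathrm{Id}&0\\0&t\,\mathrm{Id}\end{pmatrix}\begin{pmatrix}\mathrm{Id}+tG_{11}&tG_{12}\\G_{21}&G_{22}\end{pmatrix}$$
with $G_{22}$ invertible. So for small $t>0$ this matrix has an inverse of size $O(1/t)$.

Let column $k$ of $W(t)$ be supported on $B_k$ and equal there to
$$v_k-t\,\big((U+tG)_{B_k}\big)^{-1}G_{B_k}v_k.$$
Then $(U+tG)W(t)=UW$. The function $W(t)$ is rational and bounded, so it extends continuously to $t=0$.

Move linearly from $W$ to $W(0)$, and then follow $(U+tG,W(t))$ to a small $t>0$. The product is constant throughout. At the end, the linear map $W'\mapsto(U+tG)W'$ sends the masked matrices onto $\mathbb R^{d_y\times d_x}$. By convexity, a segment in $W'$ descends to a global minimum.

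3) By orthogonality, $L$ is a constant plus the sum of the losses $L_i$ of the groups. These losses have disjoint parameters. Given a point $(\theta_i)_i$, take the product of the components of $\{L_i\le L_i(\theta_i)\}$ through the $\theta_i$. This set is connected, lies in the sublevel set of the given point, and approaches $\inf L$ by 1) and 2). ∎

### A.5 Proof of Remark 1

**The bound on $d_y$.** Take $S_1=\{1,2,3,4\}$, $S_2=\{3,4\}$ and $d_y=2$. Then $r=\delta=2$, and (H1) fails for $I=\{2\}$. We show that there is never an open spurious valley.

Minimizing over the last two columns of $UW$, as in Lemma 2, leaves the loss $L'\le L$ of a dense net of width one with output vector $u_1$. Whenever $U$ is invertible, those two columns can be set optimally and continuously.

Any component of $\{L<\alpha\}$ contains a point with $U$ invertible, where we first optimize those columns. By Fact 1, a path in $\{L'<\alpha\}$ leads from there to a point arbitrarily close to optimal. The path can avoid $\{u_1=0\}$, which has codimension two. Along it we can move $u_2$ so that $U$ stays invertible. So the component is not spurious.

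**Exceptional targets.** Take $d_x=7$, $p=4$ and $d_y=5$. Let $S_j=[7]\setminus\{j,7\}$ for $j\le3$, and $S_4=[7]$. The whole mask is its core. It satisfies (H1), and its only tight sets are $\{1,2,3\}$ and $[4]$, so (H2) holds. Let
$$X=\mathrm{Id},\qquad Y=(e_1,e_1,e_1,e_2,e_3,e_4,\sqrt2\,e_5).$$
By Appendix A.2, $\inf2L$ is the squared error of the best rank-four approximation of $Y$, which is $1$.

Let $A$ be $Y$ with its last column set to zero. The set $\mathcal F=\{UW=A\}$ is non-empty (take $U=(e_2,e_3,e_4,e_1)$), and $2L=2$ on it. On $\mathcal F$ the matrix $U$ has rank four, so the first three columns of $W$ coincide. The mask then forces $u_4$ to be a non-zero multiple of $e_1$.

Near a point of $\mathcal F$, let $\nu$ be a unit normal to the range of $U$, and put $v=u_4/\|u_4\|$. Then $\nu$ is near $\pm e_5$ and $v$ is near $\pm e_1$. Put $s=3\nu_1^2+\nu_2^2+\nu_3^2+\nu_4^2$. The last column of $UW$ is parallel to $v$, and all columns are orthogonal to $\nu$. Hence
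$$2L\ge s+2(1-v_5^2).$$
From $v\perp\nu$ and the Cauchy–Schwarz inequality,
$$v_5^2\nu_5^2\le\big(v_1^2/3+v_2^2+v_3^2+v_4^2\big)\,s.$$
So $v_5^2\le0.4\,s$ nearby, and $2L\ge2+0.2\,s$. If $2L\le2$, then $s=0$, and in that case $2L=2+\|UW-A\|_F^2$. Thus $\mathcal F$ is open and closed in $\{2L\le2\}$, and its components are spurious valleys. ∎

## Appendix B. Missing Proof for Section 4

**Proof of Theorem 3.** By Lemma 1, condition (1) says exactly that the largest hidden rank is $\dim V_{[p]}$. The same lemma joins any point, at constant loss, to one where the rows of $\sigma(WX)$ span $V_{[p]}$. Every possible output of the net has its rows in $V_{[p]}$. So minimizing over $U$ alone now gives a global minimum. The loss is convex in $U$, so it does not increase along the segment to that minimizer. ∎
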